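# Razors, reversals, and round robins

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence to the truth does not by itself explain why science should favor simple theories. Kelly, Genin, and Lin (2016) explained the preference by asking that convergence also be as direct as possible. Their theorem concerns natural problems, in which there are countably many answers, each is locally closed, and the closure of each is a union of answers. It says that (1) cycle-optimal solutions obey Ockham's razor, and (2) reversal-optimal solutions are patient. The converse of (2) holds for solutions that discard refuted answers. The original proof constructs a total order on the answers for (1), and characterizes all unavoidable sequences of reversals for (2). This paper replaces both steps with one method, which compares the unrefuted answers in pairs and announces an answer when it beats all the rest. The comparisons need not be transitive. The resulting proof is self-contained and about a page long.

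## 1 Introduction

A scientist who sees no sign of a quadratic term will propose a linear law. She may be wrong, and a colleague who proposes a quadratic law on the same data can reach the truth in the limit just as surely. The difference lies in the route. If the data continue to look linear, the colleague must eventually give up the quadratic law. If a small quadratic effect then appears, he must take it up again. He has gone in a circle.

Kelly, Genin, and Lin (2016), henceforth KGL, turned that observation into a general theorem, continuing the means–ends approach of Schulte (1999) and Kelly (2004).¹ Such a theorem has two burdens. One is to show that a method that violates a norm can be driven into a detour. That is easy, and I keep KGL's arguments of this kind. The other is to show that the detour was avoidable, by producing a convergent competitor that does not take it. Nearly all the work lies there.

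KGL construct two kinds of competitor. To avoid cycles, they extend the simplicity order to a total order through an infinite sequence of partial orders, checking order-theoretic and topological conditions at each stage (their lemma 1). To avoid needless reversals, they characterize the unavoidable reversal sequences by an induction that splices together solutions on subspaces (their lemmas 2 and 3). That induction rests, in turn, on a characterization of solvability (their propositions 2–4). Baltag, Gierasimczuk, and Smets (2015) give another route to the total order. They assign an open neighborhood to each answer, and then prove that the induced relation has no cycles of any length.²

The proof below keeps those neighborhoods and dispenses with the rest, by means of two observations. First, avoiding cycles of opinion requires no ordering of the answers. An answer that beats each of its rivals still does so after some of them are eliminated, whether or not beating is transitive. Second, to expose a needless reversal toward an answer $A$, the competitor need only be patient about $A$. The same method is patient about $A$ as soon as $A$ is listed first. So one construction serves for both halves of the theorem.

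Sections 2–4 give the definitions, Section 5 the method, and Section 6 the theorem. All proofs are collected at the end.

## 2 Problems and solutions

Let $W$ be a nonempty set of *worlds*. Let $\mathcal I$ be a collection of nonempty subsets of $W$, called *information states*, that is a basis for a topology on $W$.³ The letters $E,F,G$ range over information states. Write $\overline X$ for the closure of $X$, and $\partial X=\overline X\setminus X$ for its *frontier*.

A *question* $\mathcal Q$ is a countable partition of $W$ into nonempty *answers*, and $\mathcal Q(w)$ is the answer containing $w$. The triple $(W,\mathcal I,\mathcal Q)$ is a *problem*. An answer is *live* in $E$ if it meets $E$, and is *refuted* by $E$ otherwise.

A *response* is a union of answers. A *method* $\lambda$ assigns a response $\lambda(E)$ to each information state. State $E$ is *locking* for $\lambda$ in $w$ if $w\in E$ and $\lambda(F)=\mathcal Q(w)$ whenever $w\in F\subseteq E$. A *solution* is a method that has a locking state in every world.

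## 3 Simplicity, Ockham's razor, and patience

Answer $A$ is *simpler* than response $R$, written $A\prec R$, if $A\subseteq\partial R$. So if $A$ is true, then $R$ is false but will never be refuted. For answers $A,B$, write $A\preceq B$ if $A=B$ or $A\prec B$. Since distinct answers are disjoint, this just says that $A\subseteq\overline B$.

Call a problem *natural* if it satisfies two conditions.⁴

**(N1)** The frontier of each answer is closed.

**(N2)** If answer $A$ meets the closure of answer $B$, then $A\preceq B$.

Method $\lambda$ is *Ockham* if, for every $E$, no answer live in $E$ is simpler than $\lambda(E)$.

Method $\lambda$ is *patient* if, for every $E$ and every answer $A$ live in $E$, there is an answer $B\subseteq\lambda(E)$ with $B\preceq A$. Call $B$ a *witness* for $A$. Thus, a patient method omits a live answer only in favor of a simpler one. Say that it *has live witnesses* if $B$ can always be chosen live in $E$. That is automatic if its responses never include refuted answers.

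## 4 Reversals and cycles

Method $\lambda$ *performs* the sequence $(R_0,\dots,R_n)$ if there are states $E_0\supseteq\dots\supseteq E_n$ with $\lambda(E_i)=R_i$ for each $i$. The sequence is a *reversal sequence* if $n\ge1$ and consecutive terms are disjoint. It is a *cycle* if, in addition, $n\ge2$ and $R_n\subseteq R_0$. A method that performs no cycle is *cycle-free*.

A change of mind is more severe when the opinions involved are stronger. So say that $(S_0,\dots,S_n)$ *matches* $(R_0,\dots,R_n)$ if $S_i\subseteq R_i$ for each $i$.

A solution is *reversal-optimal* if, for each reversal sequence it performs, every solution performs a matching reversal sequence. It is *cycle-optimal* if, for each cycle it performs, every solution performs a matching cycle.

## 5 A round robin among answers

List the answers without repetition as $H_0,H_1,\dots$. Settle each pair in favor of the earlier answer, unless the later one is simpler. That is, for $m<n$:

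$$H_n \text{ beats } H_m \text{ if } H_n\prec H_m; \qquad \text{otherwise } H_m \text{ beats } H_n.$$

An answer *wins* in $E$ if it is live in $E$ and beats every other answer live in $E$. No two answers beat each other, so there is at most one winner. Define the *round robin method* for the list:⁵

$$
\mu(E)=\begin{cases}\text{the winner in }E, & \text{if there is one;}\\ \text{the union of the answers live in }E, & \text{otherwise.}\end{cases}
$$

In either case, $\mu(E)$ is a nonempty union of answers live in $E$.

**Proposition 1.** *In a natural problem, for any listing of the answers:*

*(a) $\mu$ is a solution;*

*(b) $\mu$ is cycle-free;*

*(c) if $H_0$ is live in $E$, then $\mu(E)$ includes an answer $B\preceq H_0$.*

Beating can fail to be an order. If there are three answers and the only simplicity relation among them is $H_2\prec H_0$, then $H_0$ beats $H_1$, which beats $H_2$, which beats $H_0$. The method simply suspends judgment until one of them is refuted.

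## 6 The optimality theorem

The next two propositions are the two halves of KGL's theorem. The first covers their propositions 11 and 12, and the second their proposition 14.

**Proposition 2.** *Every natural problem has a cycle-free solution. A solution to such a problem is cycle-optimal iff it is cycle-free, and every cycle-optimal solution is Ockham.*

**Proposition 3.** *In a natural problem:*

*(a) every reversal-optimal solution is patient;*

*(b) every patient solution with live witnesses is reversal-optimal.*

*In particular, a solution whose responses never include refuted answers is reversal-optimal iff it is patient.*

Neither necessity claim places any restriction on the solution. The proviso in (b) makes explicit an assumption that KGL's argument also uses, when it applies patience to the disjuncts of later responses. Without the proviso, (b) is false.⁶

The idea of a winner also recovers KGL's result on achieving both kinds of optimality together (their proposition 16). Call a problem *normal* if $\bigcup\{B\in\mathcal Q: A\preceq B\}$ is open for each answer $A$.

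**Proposition 4.** *Every natural, normal problem has a solution that is both cycle-optimal and reversal-optimal.*

## Notes

1. The framework and the results are KGL's, and my definitions follow their use in the proofs in KGL's appendix. Genin and Kelly (2019) develop closely related results in connection with belief revision. The contribution claimed here is the simpler proof.

2. This is the closest earlier work on the construction. The complement of the set $C$ in the proof of proposition 1(a) is essentially the neighborhood $U_n$ in lemma 1 of Baltag et al. (2015). Uniqueness of the winner corresponds to the case of two-element cycles in their lemma 2. The longer cycles and the total order are not needed here. Their total order also yields a solution by AGM conditioning, which I do not claim for $\mu$.

3. KGL take $\mathcal I$ to be countable, but only the countability of $\mathcal Q$ is used below. I omit the empty information state, which is true in no world.

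4. Condition (N1) says that the answers are locally closed. Indeed, if $A=U\cap K$ with $U$ open and $K$ closed, then $\partial A=\overline A\setminus U$ is closed. Conversely, $A=\overline A\setminus\partial A$. Condition (N2) is KGL's homogeneity condition, required here only for single answers. So every problem that is natural in their sense is covered.

5. In voting theory, a candidate who defeats each rival head to head is a Condorcet winner, and it is familiar that such a candidate remains the winner when others withdraw. Learning by means of a fixed list goes back to Gold (1967). Keeping a conjecture until it is refuted is the conservativeness of Angluin (1980).

6. Let $W=\{0,1,2,3\}$, with answers $A=\{0\}$ and $B=\{1,2,3\}$. Let the states be $W$ and the nonempty subsets of $B$. The problem is natural, and $A\prec B$. Let $\lambda_S$ respond with $A$ to the states $W$ and $S$, and with $B$ to all others. Then $\lambda_{\{1,2\}}$ is a patient solution that performs $(B,A)$, which the solution $\lambda_W$ cannot match. Building live witnesses into the definition of patience would only move the proviso to (a). For the solution $\lambda_B$ performs just one reversal sequence, $(A,B)$, which every solution performs, yet its response to the state $B$ includes no live answer.

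## Proofs and Lemmas

**Proof (proposition 1).** (a) Let $w\in H_n$, and put

$$C=\partial H_n\ \cup\ \bigcup\{\overline{H_m}: m<n \text{ and } H_m \text{ beats } H_n\}.$$

By (N1), $C$ is a finite union of closed sets, so it is closed. It includes every answer that beats $H_n$: the earlier ones by construction, and the later ones because they lie in $\partial H_n$. It is disjoint from $H_n$, for if $m<n$ and $\overline{H_m}$ meets $H_n$, then $H_n\prec H_m$ by (N2), so $H_m$ does not beat $H_n$.

Choose a state $E\ni w$ disjoint from $C$. Whenever $w\in F\subseteq E$, the answer $H_n$ is live in $F$, and no answer that beats it is. So $H_n$ wins in $F$. Hence $E$ is locking for $\mu$ in $w$.

(b) Let $E_0\supseteq E_1\supseteq\dots\supseteq E_n$, with $\mu(E_0)$ disjoint from $\mu(E_1)$. Then $\mu(E_0)$ omits an answer live in $E_1$, and hence live in $E_0$. So $\mu(E_0)$ is an answer $H$ that wins in $E_0$. If $H$ were live in $E_1$, it would win there too, having no new rivals, and $\mu(E_1)$ would be $H$. So $H$ is refuted by $E_1$, and hence by $E_n$. Since $\mu(E_n)$ includes an answer live in $E_n$, it follows that $\mu(E_n)\not\subseteq H=\mu(E_0)$.

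(c) If $H_0$ wins in $E$, or nothing does, take $B=H_0$. Otherwise the winner $B$ is listed after $H_0$ and beats it, so $B\prec H_0$. ∎

**Lemma 1.** *If $\lambda$ is a solution and $w\in E$, then there is a state $F$ with $w\in F\subseteq E$ and $\lambda(F)=\mathcal Q(w)$.*

**Proof (lemma 1).** Take $G$ locking for $\lambda$ in $w$, and any state $F$ with $w\in F\subseteq E\cap G$. ∎

**Proof (proposition 2).** By proposition 1, $\mu$ is a cycle-free solution. It performs no matching cycle for any cycle, so cycle-optimal solutions are cycle-free. The converse holds vacuously.

The remaining step is KGL's. Let $\lambda$ be a solution that is not Ockham. Then for some $E$ there is a world $w\in E\cap\partial R$, where $R=\lambda(E)$. Lemma 1 gives a state $F$ with $w\in F\subseteq E$ and $\lambda(F)=\mathcal Q(w)$. This answer is disjoint from $R$, since $w\notin R$. Since $w\in\overline R$, there is a world $v\in F\cap R$. Lemma 1 now gives $G\subseteq F$ with $\lambda(G)=\mathcal Q(v)\subseteq R$. So $\lambda$ performs the cycle $(R,\mathcal Q(w),\mathcal Q(v))$, and is not cycle-optimal. ∎

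**Proof (proposition 3).** (a) Let $\lambda$ be reversal-optimal, and let $A$ be live in $E$. If $A\subseteq\lambda(E)$, then $A$ is its own witness. Otherwise, lemma 1, applied to a world in $A\cap E$, shows that $\lambda$ performs the reversal sequence $(\lambda(E),A)$.

List the answers with $A$ first. The resulting method $\mu$ is a solution, so it performs a matching sequence: there are states $F_0\supseteq F_1$ with

$$\mu(F_0)\subseteq\lambda(E)\quad\text{and}\quad\mu(F_1)\subseteq A.$$

By the second inclusion, $A$ is live in $F_1$, and hence in $F_0$. By proposition 1(c), $\mu(F_0)$ includes an answer $B\preceq A$. By the first inclusion, $B\subseteq\lambda(E)$.

(b) This direction follows KGL. Let $\lambda$ be a patient solution with live witnesses, and suppose that it performs a reversal sequence on $E_0\supseteq\dots\supseteq E_n$. Let $A_{n+1}$ be any answer live in $E_n$. For $i=n,\dots,0$ in turn, $A_{i+1}$ is live in $E_i$, so it has a witness $A_i\subseteq\lambda(E_i)$ that is live in $E_i$. Thus $A_i\subseteq\overline{A_{i+1}}$ for each $i$.

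Let $\nu$ be any solution. By lemma 1, some state $F_0$ meets $A_0$ and has $\nu(F_0)=A_0$. If $F_i$ meets $A_i$, then it meets $A_{i+1}$, because $F_i$ is open and $A_i\subseteq\overline{A_{i+1}}$. So lemma 1 gives a state $F_{i+1}\subseteq F_i$ that meets $A_{i+1}$ and has $\nu(F_{i+1})=A_{i+1}$. Hence $\nu$ performs $(A_0,\dots,A_n)$. Since $A_i\subseteq\lambda(E_i)$ for each $i\le n$, this is a reversal sequence that matches the given one. ∎

**Proof (proposition 4).** For answers $A\prec B$, condition (N1) gives $\overline A\subseteq\partial B$, so $B\not\prec A$. Hence there is still at most one winner if "beats" is read as "is simpler than". Define $\mu'$ as in Section 5 under that reading. The proof of proposition 1(b) applies unchanged, so $\mu'$ is cycle-free.

Given a world $w$ with answer $A$, normality supplies a state $E$ with $w\in E\subseteq\bigcup\{B\in\mathcal Q:A\preceq B\}$. Then $A$ wins in every $F$ with $w\in F\subseteq E$, so $\mu'$ is a solution.

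Each response of $\mu'$ is either a live answer simpler than all other live answers, or the union of all live answers. So $\mu'$ is patient with live witnesses. Apply propositions 2 and 3(b). ∎
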